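# A short proof of first-order convergence of the MUSE-BB lower bounds, and a conditional termination theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** MUSE-BB is a branch-and-bound (B&B) algorithm of Langiu, Dahmen, Bongartz and Mitsos for nonconvex two-stage stochastic programs. We give a short proof that its lower bounding scheme has first-order convergence, provided that the problem functions are Lipschitz and their convex relaxations are first-order pointwise convergent. One inequality covers the scenario, convex and linear relaxations, at both feasible and infeasible points. The original assumption that the relaxations are themselves Lipschitz is not needed. For the algorithm without range reduction, the same inequality gives finite $\varepsilon_f$-convergence under three conditions: a sufficiently good incumbent is found, node selection does not neglect low bounds, and the branching filter does not reject the selected variable forever. The published analysis asserts that the last condition always holds. We show by example that it can fail, and that the algorithm may then not terminate. A one-line safeguard enforces it.

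**Keywords** Two-stage stochastic programming · Decomposition · Multisection · Convergence analysis

## 1 Introduction

In a two-stage stochastic program, some decisions are fixed before a scenario is revealed and the others afterwards. Giving each scenario its own copy of the early decisions splits the problem into small subproblems, whose optimal values yield a lower bound. For a B&B algorithm built on such bounds, one wants to know how fast they improve as the domain shrinks, and whether the search ends. We revisit both questions for MUSE-BB [1].

### 1.1 Problem formulation and notation

Let $\mathcal S=\{1,\dots,N_s\}$ be the set of scenarios, with weights $w_s>0$ that sum to one. The first-stage variables $x$ and the second-stage variables $y_s$ range over compact boxes $\mathcal X\subset\mathbb R^{N_x}$ and $\mathcal Y_s\subset\mathbb R^{N_y}$. We write $z=(x,y_1,\dots,y_{N_s})\in\mathcal Z$ and $z_s=(x,y_s)\in\mathcal Z_s$. The deterministic equivalent is

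$$
f^*:=\min_{z\in\mathcal Z}\ f(z):=\sum_{s\in\mathcal S}w_sf_s(z_s)\quad\text{s.t.}\quad g_{\mathrm I}(x)\le0,\quad g_{\mathrm{II},s}(z_s)\le0\ \ \forall s\in\mathcal S. \tag{DE}
$$

Infeasible problems have the value $\infty$. We list all scalar constraints of (DE) as $g=(g_1,\dots,g_{N_g})$. The set $\Phi_s$ consists of $f_s$ and the components of $g_{\mathrm I}$ and $g_{\mathrm{II},s}$, all regarded as functions of $z_s$.

A node $n$ is a nonempty compact subbox $\mathcal Z^n=\mathcal X^n\times\prod_s\mathcal Y^n_s$ of $\mathcal Z$. Its scenario domains are $\mathcal Z_s^n=\mathcal X^n\times\mathcal Y_s^n$, and $f^n_{\mathrm{DE}}$ is the value of (DE) restricted to it. The width $\mathrm W$ of a box is the length of its longest edge. Norms are Euclidean, and $(\cdot)_+$ is the componentwise positive part.

### 1.2 Literature overview

Decomposition algorithms that branch only on $x$ in their outer search [2, 3] can have convergence order below one [4]. Langiu et al. [1] avoid this by also branching on the $y_s$. Their notion of order comes from Kannan and Barton [5], who proved first-order convergence of convex relaxation-based schemes for single-stage problems. Cao, Song and Khan [6] showed that, under suitable assumptions, subtangents inherit second-order pointwise convergence from the convex relaxations that they linearize. These are the closest earlier results.

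The roles of exhaustive subdivision and bound-improving node selection in termination proofs are classical [7]. Convergence of upper bounds is a separate matter, studied in [8, 9].

### 1.3 Challenges of the existing proof

The analysis in [1] treats three relaxations in turn. Its Lemma 2 handles the scenario relaxation through a chain of distance estimates. Its Corollary 1 passes to convex relaxations by invoking Theorem 1 of [5]. Its Corollary 2 repeats the estimates for linear relaxations, assuming in addition a uniform bound on the subgradients. Termination (its Corollary 3) is then argued separately for feasible and infeasible limit points.

That last argument relies on Lemma 1 of [1], which asserts that the subdivision is always exhaustive. Example 1 below shows that both this lemma and the unrestricted termination claim are false for the branching filter as printed.

### 1.4 A new proof

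We compare a function at one point of a box with its relaxation at any other point. Reflection through the midpoint bounds the difference by a multiple of the width, without estimating any subgradient (Lemma 1). As the two points are arbitrary, it does not matter that the scenarios disagree about $x$.

Summing this inequality proves Lemma 2 and Corollaries 1 and 2 of [1] together, in full and under weaker assumptions (Theorem 1). The inequality also shows that all nodes with bounds below a fixed suboptimal level have a common minimum width. This gives termination under conditions on the incumbent, the node selection and the filter (Theorem 2).

The ingredients are elementary, and we claim only their arrangement and the counterexample. The reflection is the textbook argument that a convex function bounded above near a point is also bounded below there. Its use here is in the spirit of [6]. The auxiliary function in the termination proof is the improvement function of nonsmooth optimization, see, e.g., [10]. The only external result we use is König's lemma: an infinite rooted tree in which every node has finitely many children contains an infinite path.

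Section 2 defines the relaxations and Sect. 3 describes the algorithm. Section 4 contains the proofs and the counterexample, and Sect. 5 concludes.

## 2 Decomposable bounding subproblems

For every node $n$ and every $\phi\in\Phi_s$, let $\phi^{\mathrm{cv}}\le\phi$ be a finite convex relaxation on $\mathcal Z^n_s$, such as that of McCormick [11]. Let $m$ be the midpoint of $\mathcal Z_s^n$, and let $d$ be any subgradient of $\phi^{\mathrm{cv}}$ at $m$. The three schemes $\mathrm R\in\{\mathrm{SP},\mathrm{MC},\mathrm{LP}\}$ of [1] replace $\phi$ by

$$
\phi^{\mathrm{SP}}:=\phi,\qquad \phi^{\mathrm{MC}}:=\phi^{\mathrm{cv}},\qquad \phi^{\mathrm{LP}}(v):=\phi^{\mathrm{cv}}(m)+d^\top(v-m).
$$

We suppress the dependence of these functions on the node. The scenario subproblems and the resulting bound are

$$
f^n_{\mathrm R,s}:=\inf\{f_s^{\mathrm R}(\xi_s):\ \xi_s\in\mathcal Z_s^n,\ g_{\mathrm I}^{\mathrm R}(\xi_s)\le0,\ g^{\mathrm R}_{\mathrm{II},s}(\xi_s)\le0\},\qquad f^n_{\mathrm R}:=\sum_{s\in\mathcal S}w_sf^n_{\mathrm R,s}.
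$$

Each $\xi_s$ contains its own copy of $x$. Since $\phi^{\mathrm R}\le\phi$ on $\mathcal Z_s^n$, we have $f^n_{\mathrm R}\le f^n_{\mathrm{DE}}$. MUSE-BB uses $\mathrm R=\mathrm{LP}$.

## 3 The algorithm

This section is needed only for the termination result. Like the convergence proofs in [1], it leaves out the optional range reduction, to which we return in Remark 1.

**Bounding.** Processing a node means computing $f^n_{\mathrm{LP}}$ and possibly improving the incumbent. The incumbent is a feasible point of value $\overline f$, with $\overline f=\infty$ while none is known. A processed node is either fathomed or branched. It is fathomed if $f^n_{\mathrm{LP}}\ge\overline f$. We also allow any region whose bound is at least $\overline f-\varepsilon_f$ to be discarded.

**Branching.** Each variable $i$ has a fixed weight $a_i>0$, namely its branching priority divided by its original width. The *selected variable* maximizes the product of weight and current width. A selected first-stage variable is bisected at its midpoint.

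If some $y_{s',i}$ is selected, then for every $s$ the LP is solved on both halves of the range of $y_{s,i}$. Halves that are infeasible or dominated by the incumbent are discarded. If no half survives in some scenario, the node has no children. If exactly one survives, that bisection is accepted. If both survive, with bound improvements $\Delta_s^d$ and $\Delta_s^u$, the bisection receives the score

$$
\sigma_s=\max\{\Delta_s^d,\varepsilon_\sigma\}\,\max\{\Delta_s^u,\varepsilon_\sigma\},
$$

where $\varepsilon_\sigma>0$ is fixed. If no score exceeds $\varepsilon_\sigma^2$, scores based on widths are used instead. A *filter* accepts at most $k_{\max}$ of the scored bisections. It takes the best among those that reach a fraction $\eta$ of the top score.

The children are all combinations of surviving halves from the accepted bisections. Their bounds are assembled from LP values that are already known. Note that the filter may reject the bisection of the selected variable itself.

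**Search.** The list of open work initially holds the root. Branching a node $n$ adds either two halves or one pending multisection to the list, and each such entry carries the bound $f^n_{\mathrm{LP}}$. An iteration removes one entry and processes the resulting nodes. The algorithm stops when the list is empty or all its bounds exceed $\overline f-\varepsilon_f$.

## 4 Theoretical results

### 4.1 Preliminaries

For $\xi=(\xi_1,\dots,\xi_{N_s})$, let $g^{\mathrm R}(\xi)$ collect the constraints of all $N_s$ subproblems. We number them so that $g^{\mathrm R}_j$ is a relaxed copy of $g_j$ for $j\le N_g$, taking the first-stage constraints from scenario 1. The remaining components are the other copies of the first-stage constraints.

**Definition 1** (*violation and convergence order* [1, 5]) Let

$$
\mathrm{vio}^n_{\mathrm{DE}}:=\inf_{z\in\mathcal Z^n}\|g(z)_+\|,\qquad \mathrm{vio}^n_{\mathrm R}:=\inf_{\xi\in\prod_s\mathcal Z^n_s}\|g^{\mathrm R}(\xi)_+\|.
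$$

The scheme R has *first-order convergence* if each $z\in\mathcal Z$ admits a constant $C_z$ with the following property for all nodes $n$ containing $z$. If $z$ is feasible, then $f^n_{\mathrm{DE}}-f^n_{\mathrm R}\le C_z\mathrm W(\mathcal Z^n)$. If $z$ is infeasible, then $\mathrm{vio}^n_{\mathrm{DE}}-\mathrm{vio}^n_{\mathrm R}\le C_z\mathrm W(\mathcal Z^n)$.

**Assumption 1** (*Lipschitz functions*) There is an $L>0$ such that, for all $s$, every $\phi\in\Phi_s$ is $L$-Lipschitz on $\mathcal Z_s$.

**Assumption 2** (*first-order gap at midpoints*) There is a $C\ge0$ such that $\phi(m)-\phi^{\mathrm{cv}}(m)\le C\,\mathrm W(\mathcal Z^n_s)$ for all $n$, $s$ and $\phi\in\Phi_s$, where $m$ is the midpoint of $\mathcal Z^n_s$.

Both follow from Assumptions 1 and 2 of [1] by taking the largest of the constants there. Assumption 3 of [1], the bound on the subgradients, is not used. We set

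$$
K:=L\sqrt{N_x+N_y}+2C.
$$

For $\mathrm R=\mathrm{SP}$, Assumption 2 is unnecessary throughout Sect. 4.2, and one may take $C=0$.

### 4.2 First-order convergence

**Lemma 1** (two-point inequality) *Under Assumptions 1 and 2, for each scheme R, node $n$, scenario $s$ and $\phi\in\Phi_s$,*

$$
\phi(u)\le\phi^{\mathrm R}(v)+K\,\mathrm W(\mathcal Z_s^n)\qquad\forall u,v\in\mathcal Z^n_s .
$$

*Proof* Write $W=\mathrm W(\mathcal Z^n_s)$. Every point of the box lies within $r:=\tfrac12\sqrt{N_x+N_y}\,W$ of the midpoint $m$. For SP, the claim is therefore the Lipschitz inequality.

For MC and LP, the function $\phi^{\mathrm R}$ is convex, lies below $\phi$, and equals $\phi^{\mathrm{cv}}$ at $m$. The reflected point $v'=2m-v$ belongs to the box, so

$$
\phi^{\mathrm R}(v)\ \ge\ 2\phi^{\mathrm R}(m)-\phi^{\mathrm R}(v')\ \ge\ 2\phi(m)-2CW-\phi(v').
$$

Hence

$$
\phi(u)-\phi^{\mathrm R}(v)\le[\phi(u)-\phi(m)]+[\phi(v')-\phi(m)]+2CW\le2Lr+2CW=KW.\qquad\square
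$$

**Theorem 1** (first-order convergence of SP, MC and LP) *Under Assumptions 1 and 2, each of the three schemes satisfies*

$$
f^n_{\mathrm{DE}}-f^n_{\mathrm R}\le K\,\mathrm W(\mathcal Z^n)
$$

*at every node that contains a feasible point, and*

$$
\mathrm{vio}^n_{\mathrm{DE}}-\mathrm{vio}^n_{\mathrm R}\le K\sqrt{N_g}\,\mathrm W(\mathcal Z^n)
$$

*at every node. In particular, all three schemes have first-order convergence.*

*Proof* Write $W=\mathrm W(\mathcal Z^n)$, and take any $z\in\mathcal Z^n$ and any $\xi\in\prod_s\mathcal Z_s^n$. Lemma 1 with $u=z_s$ and $v=\xi_s$ gives

$$
f(z)\le\sum_{s\in\mathcal S}w_sf_s^{\mathrm R}(\xi_s)+KW,\qquad g_j(z)\le g_j^{\mathrm R}(\xi)+KW\quad(j\le N_g). \tag{1}
$$

**Objective:** Choose $z$ feasible, so that $f^n_{\mathrm{DE}}\le f(z)$. Then take the infimum over all $\xi$ that are feasible in the subproblems.

**Violation:** By (1), $g_j(z)_+\le g_j^{\mathrm R}(\xi)_++KW$ for $j\le N_g$. The triangle inequality gives $\|g(z)_+\|\le\|g^{\mathrm R}(\xi)_+\|+K\sqrt{N_g}\,W$, since the extra components of $g^{\mathrm R}$ can only increase the right-hand side. Take the infima over $z$ and $\xi$. $\square$

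### 4.3 Finite termination

Termination also depends on upper bounding, node selection and the filter. We require these to ensure the following in any run that does not stop.

- **(U)** If (DE) is feasible, then eventually $\overline f<f^*+\varepsilon_f$.
- **(N)** Infinitely many iterations remove an entry whose bound is at most $\overline f-\varepsilon_f$.
- **(B)** Along every infinite path of the B&B tree, the selected variable is actually bisected infinitely often.

Each condition follows from something that the argument in [1] uses.

Condition (U) is weaker than the premise, made in Sect. 2 of [1], that arbitrarily good feasible points are found.

Condition (N) holds under any selection rule if entries within $\varepsilon_f$ of the incumbent are discarded, which is how the proof of Corollary 3 in [1] treats fathoming. It also holds if an entry of lowest bound is chosen infinitely often, because the stopping test has failed before each such choice.

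Condition (B) holds whenever the subdivision is exhaustive, that is, whenever widths tend to zero along every infinite path. Indeed, the largest weighted width can decrease only when the selected variable is bisected. To guarantee (B), it suffices to add the following rule, which requires no further LP solves.

> **Safeguard.** The filter always accepts the bisection of the selected variable, if necessary in place of the lowest-scoring accepted one.

**Theorem 2** (finite termination) *Let $\varepsilon_f>0$, and let Assumptions 1 and 2 and conditions (U), (N) and (B) hold. Then the algorithm of Sect. 3 stops after finitely many iterations. It returns an $\varepsilon_f$-optimal point or certifies that (DE) is infeasible. With the safeguard, (B) holds automatically.*

*Proof* Suppose that the run is infinite. Each branched node creates at most two entries, so infinitely many nodes are branched.

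**Infinitely many nodes have a bound at most some real $c<f^*$:** If (DE) is feasible, use (U) to fix an iteration at which $c:=\overline f-\varepsilon_f<f^*$. Since $\overline f$ never increases, (N) gives the claim. If (DE) is infeasible, take $c:=\sum_sw_s\max_{\mathcal Z_s}f_s$. Every branched node has feasible subproblems, so its bound is at most $c$.

**These nodes are wide:** Every $z\in\mathcal Z$ either violates a constraint or satisfies $f(z)\ge f^*>c$. By continuity and compactness,

$$
\gamma:=\min_{z\in\mathcal Z}\ \max\{f(z)-c,\ g_1(z),\dots,g_{N_g}(z)\}>0 .
$$

If $f^n_{\mathrm{LP}}\le c$, insert the LP solutions $\xi_s$ and any $z\in\mathcal Z^n$ into (1). This gives $\gamma\le K\,\mathrm W(\mathcal Z^n)$.

**Only finitely many nodes are wide:** The nodes of width at least $\gamma/K$ form a subtree containing the root. If it were infinite, it would contain an infinite path by König's lemma. On this path, the selected variable always has width at least $(\gamma/K)\min_ia_i/\max_ia_i$. By (B), however, some variable is selected and halved infinitely often, which is impossible.

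**Conclusion:** The three statements are contradictory, so the run stops. At that time, each feasible point lies in a discarded region or in a list entry, and so has value at least $\overline f-\varepsilon_f$. If $\overline f<\infty$, the incumbent is therefore $\varepsilon_f$-optimal. Otherwise, there is no feasible point. $\square$

**Remark 1** (*range reduction*) Suppose that range reduction removes only points that are infeasible or no better than the incumbent. Suppose also that each scenario bound of a node $n$ with parent $p$ is computed on a box between $\mathcal Z_s^n$ and $\mathcal Z_s^p$. This holds if the LPs of rejected bisections are re-solved on the reduced domains. Lemma 1, applied to these boxes, then gives $\gamma\le K\,\mathrm W(\mathcal Z^p)$ in the second step. The rest of the proof of Theorem 2 is unchanged.

The following example shows that (B) cannot be omitted. The proof of Lemma 1 in [1] takes the bound improvements to tend to zero, but they need not do so.

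**Example 1** Let $N_s=2$, $w_1=w_2=\tfrac12$ and $x,y_1,y_2\in[0,1]$, with no first-stage constraints and

$$
f_1=x,\qquad f_2=-x,\qquad g_{\mathrm{II},1}=y_1(1-x),\qquad g_{\mathrm{II},2}=-1 .
$$

Use McCormick relaxations. They are exact for the affine functions and give the convex envelope of the product, so all three assumptions of [1] hold. Take $k_{\max}=1$, any $\eta\in(0,1)$, and $\varepsilon_\sigma,\varepsilon_f\in(0,\tfrac12)$. Give priority 1 to $x$ and priority 2 to $y_1$ and $y_2$.

Since $f\equiv0$, every feasible point is optimal. Start with the incumbent $(0,0,0)$ and always choose an entry of lowest bound, so that (U) and (N) hold.

Consider the nodes $n_k=[0,1]\times[0,2^{-k}]\times[0,1]$, of which $n_0$ is the root. Their scenario bounds are $0$ and $-1$, so $f^{n_k}_{\mathrm{LP}}=-\tfrac12$ and $n_k$ is not fathomed. A second-stage variable is selected, and for $k\ge1$ it is $y_2$.

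Halving $y_2$ changes no bound, so $\sigma_2=\varepsilon_\sigma^2$. The lower half for $y_1$ contains $(x,y_1)=(0,0)$, so $\Delta_1^d=0$. The upper half is $y_1\in[a,2a]$ with $a=2^{-k-1}$. It survives because it contains optimal points, namely those with $x=1$. On it, the relaxation of $g_{\mathrm{II},1}$ is

$$
\max\{a(1-x),\ y_1-2ax\}.
$$

Every subtangent at the midpoint is a convex combination of these two affine functions, and both are positive when $x<\tfrac12$. The LP therefore enforces $x\ge\tfrac12$, and $\Delta_1^u\ge\tfrac12$ for every $k$.

Thus $\sigma_1\ge\varepsilon_\sigma/2>\varepsilon_\sigma^2=\sigma_2$. The width-based scores are not used, the filter accepts only the bisection of $y_1$, and $n_{k+1}$ is a child of $n_k$. All nodes $n_k$ have width one, so the subdivision is not exhaustive. After every iteration, the list contains an entry with bound $-\tfrac12<\overline f-\varepsilon_f$, so the algorithm never stops.

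Range reduction that retains all optimal points does not prevent this. It can only shrink the range of $x$ in the upper half of scenario 1 to some $[t,1]$. The same computation then gives $x\ge(1+t)/2\ge\tfrac12$.

## 5 Summary and outlook

For Lipschitz functions whose convex relaxations have a first-order gap at midpoints, first-order convergence of the three bounding schemes in [1] follows from one two-point inequality. No bound on the subgradients is required.

The termination claim of [1] cannot be proved without restriction, because the printed filter can reject the selected variable forever. Theorem 2 proves it under (U), (N) and (B). Given (U) and (N), this covers every run of the algorithm of Sect. 3 that is exhaustive, and every run with the safeguard. Example 1 concerns the algorithm as printed, and we have not examined the software. The effect of the safeguard on running times remains to be tested.
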